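# Polynomial-Time Limits of Multi-View Sparse Vector Recovery Under Learning With Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study multi-view compressed sensing, in which each of $N$ sensors takes $M$ Gaussian measurements of a $K$-sparse vector of length $T$, after a hidden mask has blocked every entry independently with a fixed probability $p$. The nonzero magnitudes lie in $[1,B]$, and $T$ and $N$ are polynomial in $K$. Tian, Zhang and Hanzo showed that about $K+N$ noiseless measurements can identify the vector, and proposed algorithms that estimate the masks. We determine how far polynomial-time algorithms can go when $M\log(KN)\le c_0K$ for a small constant $c_0$. Our lower bounds assume that learning with errors (LWE) is hard for polynomial moduli, and allow any noise level $e^{-O(K/M)}\le\sigma\le1$. First, if $T/K\to\infty$, finding almost all of the support takes at least $(2-o(1))K\log(T/K)/\log(1/p)$ measurements in total. Second, if $B>1$ and $MN/(K\log T)\to\infty$, the smallest worst-case mean square error achievable in polynomial time is $(1+o(1))pB^2K^2/((1-p)MN)$. A two-round algorithm that never estimates a mask attains the second bound, and attains the first up to a constant factor. Both obstacles are computational. At low noise within the same range, exhaustive search needs only $(1+\varepsilon)K$ measurements, and with more sensors its error can be smaller by any polynomial factor.**

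***Index Terms*—Sensor network, multi-view sparse vector recovery, distributed compressed sensing, learning with errors, statistical-computational gap, minimax risk.**

## I. Introduction

Distributed compressed sensing allows a network to recover sparse vectors from measurements that are too few for any single sensor [2], [3]. In environment sensing and imaging, occlusion hides a different and unknown part of the scene from each sensor. Tian, Zhang and Hanzo [1] described this situation by the factored joint sparsity model (FJSM). Every sensor measures the product of one global sparse vector and its own binary mask.

Their recovery analysis has two parts. Theorem 1 of [1] shows that unknown masks cost at most one extra noiseless measurement per sensor if the decoder may search exhaustively. For balanced views, about $K+N$ measurements then suffice. Theorem 3 of [1] concerns a practical algorithm, VPD-ADMM, which alternates between the global vector and the masks. Its guarantee contains the error of the estimated masks as an additional noise term. This leaves two questions. Can a better efficient algorithm remove that term? Can it approach the measurement budget of exhaustive search?

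Existing lower bounds do not answer these questions. In regression with missing covariates [4], [5], entries that affect the response are hidden from the decoder, so information is lost. In the FJSM the matrices are known, and sufficiently precise measurements determine the masks. For Gaussian mixtures, Romanov *et al.* [6] related the difficulty of estimation to the decodability of the latent labels, without computational constraints.

The closest computational work is by Gupte *et al.* [7], who derived hardness of sparse regression from lattice problems. Their designs either have a covariance tied to a lattice basis, or are essentially isotropic in a regime with many solutions. For regression in which some responses are noiseless, gaps are known against statistical query algorithms [8], [9]. Such restricted models need care at low noise, because lattice reduction can recover a discrete vector from very few precise measurements [10]. We know of no earlier hardness result for the FJSM, and no lattice-based lower bound of order $K\log(T/K)$ for sparse recovery with independent Gaussian entries.

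In this work, we answer both questions negatively when $M\log(KN)\le c_0K$. The results assume LWE [11] and the size and noise conditions of Section II. Our contributions are the following.

- We show that no efficient test can tell extremely precise measurements from measurements with noise level $(KN)^{-12}$. This holds for all independent masks whose min-entropy is proportional to $K$.
- We deduce that efficient support recovery needs order $K\log(T/K)$ measurements when $T/K\to\infty$. We also prove that $(1+\varepsilon)K$ suffice for exhaustive search at low noise. The gap occurs even with one measurement per sensor.
- For $B>1$ and $MN/(K\log T)\to\infty$, we find the polynomial-time minimax risk of the global vector, including its leading constant. It is attained by treating the blockage as noise, so estimating masks gives no first-order gain.

The reduction builds on lossy LWE matrices [13], [14], the digit-wise view of subset sums [15], the conversion of modular samples to Gaussian ones [16], and the idea of the leftover hash lemma [17]. The statistical step follows Reeves and Pfister [18], [19] in conditioning on earlier measurements. It also uses an overlap estimate in the spirit of [20] and a weighted form of an inequality of Lions and Villani [21].

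Section II gives the model. Sections III and IV analyze exhaustive search and the two-round algorithm. Section V states the lower bounds, Section VI exhibits the gap and discusses its scope, and Section VII concludes.

*Notation:* Logarithms are natural, $\odot$ is the entrywise product, and $\|\cdot\|$ is the Euclidean norm. A subscript $S$ selects the entries or columns indexed by $S$. Total variation distance is abbreviated TV. Implied constants may depend on all fixed parameters.

## II. System Modeling and Problem Formulation

Fix $p\in(0,1)$ and $B\ge1$, and put $q=1-p$. Let $\mathcal X_B$ be the set of vectors in $\mathbb R^T$ with exactly $K$ nonzero entries, all of magnitude in $[1,B]$. The global vector $x\in\mathcal X_B$ has support $S$. Sensor $i\in\{1,\dots,N\}$ observes

$$y_i=A_iz_i+\sigma w_i,\qquad z_i=v_i\odot x. \tag{1}$$

The entries of $A_i\in\mathbb R^{M\times T}$ and $w_i\in\mathbb R^M$ are standard Gaussian. Each mask entry $v_{it}$ is $1$ with probability $q$ and $0$ otherwise. All these variables are independent. The normalization in [1] differs only by a factor $\sqrt M$ in $\sigma$.

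An estimator receives all pairs $(A_i,y_i)$. It is *efficient* if it is computed by randomized Boolean circuits of size polynomial in $K$, which read polynomially many binary digits of each input. This includes every polynomial-time in-network algorithm, and also permits a fusion center.

**Assumption 1.** *We have $K\to\infty$, $1\le M\le K\le T$ and $0<\sigma\le1$. Both $T$ and $N$ are bounded by a polynomial in $K$.*

**Assumption 2.** *With $\kappa=p^2q^2/B^4$ and $c_0=\kappa/250$, we have $M\log(KN)\le c_0K$.*

The LWE problem with dimension $n$ and modulus $Q=Q(n)\ge n^2$ asks to distinguish

$$\big(b_t,\ \langle\zeta,b_t\rangle+e_t \bmod Q\big)_{t\le n^2}$$

from uniform pairs. Here $\zeta$ and the $b_t$ are independent and uniform in $\mathbb Z_Q^n$. The errors $e_t$ are independent rounded $\mathcal N(0,n)$ variables conditioned on $|e_t|\le n$.

We call LWE *hard* if every polynomial-size circuit family has advantage $n^{-\omega(1)}$. This holds unless polynomial-size quantum circuits can approximate the length of the shortest vector in every $n$-dimensional lattice within $\tilde O(\sqrt n\,Q)$, for infinitely many $n$ [11], [12].

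**Assumption 3.** *At least one of the following holds.*

i) *$M\log(1/\sigma)=O(K)$, and LWE is hard for every polynomially bounded modulus.*

ii) *For some fixed $\delta_0\in(0,1)$, $M\log(1/\sigma)\le K^{3/2-\delta_0}$, and LWE is hard for $Q=\lfloor\exp(n^{1-\delta_0})\rfloor$.*

The constant in case i) is arbitrary, and this case suffices for all the gaps in Section VI. Case ii) extends the lower bounds to smaller noise.

## III. Conditions to Guarantee Recovery by Exhaustive Search

We first show that the small measurement budget of [1] survives a quantified amount of noise. Let $\hat x^{\rm ex}$ be the first component of any solution of

$$\min_{x'\in\mathcal X_B,\ v_i'\in\{0,1\}^T}\ \sum_{i=1}^N\|y_i-A_i(v_i'\odot x')\|^2. \tag{2}$$

**Theorem 1.** (Exhaustive Search) *Let Assumption 1 hold. Fix $\varepsilon\in(0,1]$ and put $C=900/(\varepsilon q)^2$. Suppose that $MN\ge(1+\varepsilon)K$, $N\ge C\log K$, $\sigma\ge e^{-K^2}$ and*

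$$\Delta:=\sigma\,e^{CK/M}(TN)^C<1.$$

*Then, uniformly over $x\in\mathcal X_B$, with probability $1-e^{-\Omega(\min\{N,K\})}$ the vector $\hat x^{\rm ex}$ has support $S$ and $\|\hat x^{\rm ex}-x\|_\infty\le\Delta$.*

*Proof.* See Appendix A. □

Under Assumption 2, it is therefore enough for each sensor to record a sufficiently large multiple of $K$ accurate bits. These bits may all belong to a single measurement.

## IV. Algorithm Derivation

Since $\mathbb E z_i=qx$, model (1) can be written as

$$y_i=qA_ix+A_iu_i+\sigma w_i,\qquad u_i=z_i-qx,\qquad \mathbb E\|u_i\|^2=s^2:=pq\|x\|^2. \tag{3}$$

We treat $A_iu_i$ as noise. The first round is the classical maximum correlation rule [22], rescaled by $1/q$. The second round corrects its output with the remaining sensors.

**Algorithm 1: Two-Round Averaging**

1. Choose $N_1\le N$ and compute $\bar x=(qMN_1)^{-1}\sum_{i\le N_1}A_i^\top y_i$.
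2. Let $\hat S$ index the $K$ largest magnitudes of $\bar x$. Let $\tilde x$ equal $\bar x$ on $\hat S$ and zero elsewhere.
3. If $N_2=N-N_1>0$, compute
$$\hat x_{\hat S}=\tilde x_{\hat S}+\frac1{qMN_2}\sum_{i>N_1}A_{i,\hat S}^\top(y_i-qA_i\tilde x).$$
Clip these entries to $[-B,B]$ and set the others to zero.

A connected network can run the algorithm by forming and broadcasting two sums along a spanning tree.

**Theorem 2.** (Recovery Guarantee) *Let Assumption 1 hold with $M=o(K)$. The following hold uniformly over $x\in\mathcal X_B$.*

a) (Support) *Suppose that $T/K\to\infty$ and $MN\ge(2+\varepsilon)B^2K\log(T/K)/q$ for a fixed $\varepsilon>0$. With $N_1=N$, we have $\mathbb E|\hat S\cap S|=(1-o(1))K$.*

b) (Global vector) *Suppose that $MN/(K\log T)\to\infty$. For a suitable $N_1=o(N)$,*

$$\mathbb E\|\hat x-x\|^2\le(1+o(1))\frac{pK\|x\|^2}{qMN}.$$

*Proof.* See Appendix B. □

These guarantees do not improve as $\sigma$ decreases. The next section shows that every efficient method shares this limitation.

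## V. Hardness and Recovery Performance Analysis

Put

$$\tau=(KN)^{-12},$$

and write $\mathbb E_\sigma$ for expectation under (1) with noise level $\sigma$. Our main tool says that the hidden masks make precision beyond $\tau$ unusable.

**Theorem 3.** (Indistinguishability of Noise Levels) *Let Assumptions 1 and 3 hold, with $\sigma\le\tau$, and fix $\alpha>0$. Let the masks be independent of each other, the matrices and the noise. They may have any laws under which no value of $v_{i,S}$ has probability above $e^{-\alpha K}$. Suppose that $M\log(KN)\le\alpha K/100$.*

*Then, for every sequence of vectors $x\in\mathcal X_B$ and every efficient function $F$ of the data with values in $[0,1]$,*

$$|\mathbb E_\sigma F-\mathbb E_\tau F|\le\frac1{KN}$$

*for all large $K$. The function $F$ may depend on $x$.*

*Proof.* See Appendix C. □

At noise level $\tau$, we can bound the performance of all estimators by information-theoretic arguments. Theorem 3 transfers those bounds to efficient estimators at level $\sigma$.

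**Theorem 4.** (Polynomial-Time Converse) *Let Assumptions 1–3 hold.*

a) (Support) *Suppose that $T/K\to\infty$, and let $x$ be uniform among the $0/1$ vectors with $K$ ones. If an efficient estimator outputs a set $\hat S$ of size $K$ with $\mathbb E|\hat S\cap S|=(1-o(1))K$, then*

$$MN\ge(2-o(1))\frac{K\log(T/K)}{\log(1/p)}.$$

b) (Global vector) *Suppose that $B>1$ and $MN/K\to\infty$. Every efficient estimator, even one given $S$, satisfies*

$$\sup_{x\in\mathcal X_B}\mathbb E\|\hat x-x\|^2\ge(1-o(1))\frac{pB^2K^2}{qMN}.$$

c) (Local vectors) *Every efficient estimator of $z_i$, even one given $x\in\mathcal X_B$, satisfies*

$$\mathbb E\|\hat z_i-z_i\|^2\ge(1-o(1))\,pq\|x\|^2.$$

*Proof.* See Appendix D. □

For $B=1$, Theorems 2a) and 4a) differ by the factor $\log(1/p)/(1-p)$. This is about $1.39$ at $p=1/2$ and tends to one under severe blockage.

When $MN/(K\log T)\to\infty$, Theorems 2b) and 4b) agree, including the constant. In that range $\hat z_i=q\hat x$ also attains the bound in part c), because $\mathbb E\|\hat x-x\|^2=o(K)$.

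Part c), applied to $\hat z_i=\hat v_i\odot x$, shows that $\mathbb E\|(v_i-\hat v_i)\odot x\|^2$ remains a constant fraction of $\|x\|^2$. This is the mask error appearing in [1, Theorem 3]. In our regime, no efficient choice of penalty, stopping rule or error mitigation can remove it.

## VI. Examples and Scope

### A. The Gap Between Efficient and Exhaustive Recovery

**Corollary 1.** *Assume that LWE is hard for polynomial moduli. Fix $\varepsilon\in(0,1]$, let $C$ be as in Theorem 1, put $c=\min\{c_0/3,1/C\}$, and fix $\beta\ge4C$. Let*

$$T=K^2,\qquad 1\le M\le cK/\log K,\qquad \sigma=e^{-\beta K/M}.$$

a) *With $N=\lceil(1+\varepsilon)K/M\rceil$, exhaustive search finds $S$ with probability tending to one. Efficient recovery in the sense of Theorem 4a) requires $MN\ge(2-o(1))K\log K/\log(1/p)$.*

b) *With $N=K^2$ and $B>1$, exhaustive search has mean square error at most $K\sigma+e^{-\Omega(K)}$. The best worst-case mean square error of an efficient estimator is $(1+o(1))pB^2/(qM)$.*

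*Proof.* Assumptions 1–3 hold whenever $N\le K^2$, and the lower bound in a) is trivial for larger $N$. For both stated values of $N$, we have $N\ge K/M\ge C\log K$ and $(TN)^C\le K^{4C}\le e^{CK/M}$. Hence $\Delta\le\sqrt\sigma$. Apply Theorems 1, 2 and 4, noting that the squared error of (2) never exceeds $4B^2K$. □

For $M=\lfloor cK/\log K\rfloor$, the noise level is $K^{-\beta/c+o(1)}$. The gaps therefore occur at polynomial signal-to-noise ratios. By increasing $\beta$, the ratio of the errors in b) can be made larger than any fixed power of $K$.

### B. Noiseless Measurements With Finite Word Length

Suppose that noiseless measurements are rounded to $b\ge0$ bits after the binary point. Given a nonzero view, each measurement is Gaussian with variance at least one. Adding noise of level $\sigma=2^{-b}(KN)^{-4}$ changes its rounded value with probability $O((KN)^{-4})$.

Zero views are exponentially rare, so the entire rounded data set changes with probability $O((KN)^{-3})$. This is smaller than the error allowed in Theorem 3. Consequently, Theorem 4 also holds for rounded noiseless measurements, with $b$ replacing $\log(1/\sigma)$ in Assumption 3.

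### C. The Number of Measurements per Sensor

Assumption 2 is necessary up to its logarithmic factor. If $M=2K$ and $N/\log T\to\infty$, the concentration bound (7) below still gives the support with probability tending to one. On the true support, local least squares has mean square error $\sigma^2K/(K-1)$. The local vectors, and with them $x$, are then recovered with error proportional to $\sigma$.

The simulations in [1] mainly use $M>K$, so our results do not conflict with the gains reported there. They show that those gains cannot persist, asymptotically, down to the small local budgets allowed by [1, Theorem 1].

## VII. Conclusion

Under LWE and the stated size and noise conditions, a polynomial-time decoder with few Gaussian measurements per sensor does best by treating random blockage as noise. Doing so achieves the optimal leading constant in the mean square error and the optimal order of measurements for support recovery. Exhaustive search can do much better in both respects.

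Three cases remain open. The first is $M$ between orders $K/\log K$ and $K$. The second is exactly noiseless data of unlimited precision, where lattice reduction becomes available once $x$ is known [10]. The third is sensing matrices designed to make the masks easy to decode.

## Appendix

### A. Proof of Theorem 1

Put $\eta=\varepsilon/8$, $D=TN$ and $\rho=3\sigma D^2$. Note that $C\ge3+14/(\eta q)^2$.

*Step 1: The views are balanced.* Let $V_i=\{t\in S:v_{it}=1\}$, and let $r_t$ count the sensors with $t\in V_i$. By Hoeffding's inequality, all $r_t\ge(1-\eta)qN$ and all $|V_i|\le(1+\eta)qK$, except with probability

$$Ke^{-2\eta^2q^2N}+Ne^{-2\eta^2q^2K}=e^{-\Omega(\min\{N,K\})}.$$

Fix such masks. For every $i$,

$$\sum_{t\in V_i}\frac1{r_t}\le\frac{(1+\eta)K}{(1-\eta)N}\le(1-\eta)M. \tag{4}$$

*Step 2: Discretization.* A *candidate* consists of a set $S'$ of size $K$, masks $v_i'$ on $S'$, and a vector $x'$ vanishing outside $S'$. For $t\in S'$ we require $x_t'\in x_t+\sigma\mathbb Z$ and $|x_t'-x_t|\le3B$. Put $z_i'=v_i'\odot x'$, and put $d_t=\min\{1,|x_t'-x_t|\}$ for $t\in S$.

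Except with probability $e^{-\Omega(K)}$, all entries of the $A_i$ and $w_i$ have magnitude at most $D$. The stacked noise then has norm at most $\sigma D^2$. By optimality in (2), each fitted measurement is within $2\sigma D^2$ of its noiseless value. Rounding the minimizer to a candidate adds at most $\sigma D^2$, so this candidate satisfies

$$\|A_i(z_i'-z_i)\|_\infty\le\rho\quad\text{for all }i. \tag{5}$$

If the conclusion of the theorem fails, it also has $\max_{t\in S}d_t\ge\Delta/2$. We show that no candidate is likely to have both properties.

*Step 3: Union bound.* A fixed candidate satisfies (5) with probability at most $\prod_i\theta_i^M$, where $\theta_i=\min\{1,\rho/\|z_i'-z_i\|\}$. If $t\in V_i$, then $z_{it}=x_t$ and $z'_{it}\in\{0,x_t'\}$. Hence $\theta_i\le\min\{1,\rho/d_t\}$, whatever the candidate masks are.

If some $d_t\ge\Delta/2$, at least $qN/2$ sensors have $\theta_i\le2\rho/\Delta\le1$. By (4),

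$$\prod_i\theta_i^M\le\prod_i\theta_i^{\eta M}\prod_i\prod_{t\in V_i}\theta_i^{1/r_t}\le\Big(\frac{2\rho}\Delta\Big)^{\eta qMN/2}\prod_{t\in S}\min\Big\{1,\frac\rho{d_t}\Big\}. \tag{6}$$

For fixed $S'$, the sum of the last product over $x'$ factorizes. For large $K$, each $t\in S\cap S'$ contributes at most

$$1+\sum_{0<|k|\le3B/\sigma}\Big(\frac\rho{\sigma|k|}+\rho\Big)\le D^5,$$

because $\log(1/\sigma)\le K^2\le D^2$. Each index in $S\setminus S'$ contributes at most $\rho$, and each index in $S'\setminus S$ at most $7B/\sigma$. These two sets have equal size, and $7B\rho/\sigma\le D^5$.

There are at most $T^K2^{KN}$ choices of $S'$ and masks, and $2\rho/\Delta\le D^{3-C}e^{-CK/M}$. Since $MN\ge K$, the sum of (6) is at most

$$D^{6K}2^{KN}D^{-(C-3)\eta qK/2}e^{-C\eta qKN/2}\le D^{-K}.\qquad\square$$

### B. Proof of Theorem 2

a) Here $N\to\infty$. Let $Y$ stack the measurements. Chebyshev's inequality gives $\|Y\|^2=(1+o(1))qMN\|x\|^2$ with probability tending to one.

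For $t\notin S$, the entry $\bar x_t$ given $Y$ is centered Gaussian with variance $\|Y\|^2/(qMN)^2$. On the preceding event, this variance is at most $(1+o(1))/((2+\varepsilon)\log(T/K))$. For a small fixed $\eta>0$,

$$\Pr(|\bar x_t|>1-\eta\mid Y)\le2(K/T)^{1+\varepsilon/4}.$$

Thus, with probability tending to one, only $o(K)$ entries outside $S$ exceed $1-\eta$ in magnitude.

For $t\in S$, the entry $\bar x_t$ has mean $x_t$ and variance $O(K/(MN))=o(1)$. With probability tending to one, all but $o(K)$ of these entries exceed the same threshold. This proves a).

b) Choose $\delta\to0$ with $\delta^3MN/(K\log T)\to\infty$, and set $N_1=\lceil\delta N\rceil$. Given the masks, $q\bar x_t$ is an average of $MN_1$ independent products of Gaussians. Their means are $v_{it}x_t$, and their subexponential norms are $O(\sqrt K)$. Bernstein's inequality for these products and Hoeffding's inequality for the masks give

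$$\Pr(\|\bar x-x\|_\infty>\delta)\le4T\exp\{-\Omega(\delta^2MN_1/K)\}=T^{-\omega(1)}. \tag{7}$$

The final loss is at most $4B^2K$, so the exceptional event contributes negligibly. Outside it, $\hat S=S$ and $\|\tilde x-x\|^2\le\delta^2K$.

Condition on such a first round. For $i>N_1$, put

$$e_i=(z_i-q\tilde x)_S,\qquad \xi_i=M^{-1}A_{i,S}^\top(A_{i,S}e_i+\sigma w_i).$$

Then $\mathbb E\xi_i=q(x-\tilde x)_S$, so the estimate before clipping is unbiased. A standard Gaussian $a\in\mathbb R^K$ satisfies $\mathbb E\|aa^\top e-e\|^2=(K+1)\|e\|^2$. Hence

$$\mathbb E\|\xi_i-\mathbb E\xi_i\|^2\le\frac{(K+1)(s^2+\delta^2K)+K\sigma^2}M+s^2=(1+o(1))\frac{Ks^2}M.$$

Dividing by $q^2N_2$ proves the bound, since clipping cannot increase the error. □

### C. Proof of Theorem 3

Put $\gamma=(KN)^{-6}$, so that $\tau=\gamma^2$, and let $n=\lceil\sqrt K\rceil$. Under Assumption 3i), take $Q$ to be a sufficiently large fixed integer power of $n$. Under 3ii), take the modulus stated there. In both cases LWE is hard and, for large $K$,

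$$Q\ge\gamma^{-2},\qquad n\log Q=o(K),\qquad \frac{M\log(1/\sigma)\log K}{\log Q}\le\frac{\alpha K}{100}.$$

Set $J=\lceil\log(\tau/\sigma)/\log Q\rceil$. Then

$$M(J+1)\log K\le3\alpha K/100. \tag{8}$$

In particular, $M(J+1)\le K$.

*Step 1: Making the fine digits uniform.* For $t\in S$, the product $G=A_i(m,t)x_t$ is Gaussian with variance in $[1,B^2]$. Replace it by $\gamma(k+U)$. Here $k=\lfloor G/\gamma\rfloor$ for $G$ conditioned on $|G|\le K$, and $U$ is independent and uniform on $[0,1)$. The matrix entry is the new value divided by $x_t$, and the measurements are generated with the new matrix.

Averaging a density $f$ over cells of length $\gamma$ changes it by at most $\gamma\|f'\|_1$ in $L^1$. Including the conditioning, the TV cost is at most $2\gamma$ per entry. The total cost for the two experiments is at most $4K^2N\gamma$. We use the modified matrices from now on.

*Step 2: Changing the noise gradually.* Let $\sigma_j=\max\{\sigma,\tau Q^{-j}\}$ for $0\le j\le J$. We pass from level $\tau$ to level $\sigma$ in $MNJ\le KN$ moves. Each move changes the noise of one measurement from $\sigma_j=\tau Q^{-j}$ to $\sigma_{j+1}$, for some $j<J$.

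Fix a move, acting on row $m^*$ of sensor $i$, and write $v=v_{i,S}$. Put $L_{m^*}=j$, and $L_m=J+1$ for the other rows. Expand that sensor's scaled entries in base $Q$:

$$G_{mt}=\gamma\Big(k_{mt}+\sum_{l=1}^{L_m}Q^{-l}U_{mlt}+Q^{-L_m}R_{mt}\Big). \tag{9}$$

The digits $U_{mlt}\in\{0,\dots,Q-1\}$ and the remainders $R_{mt}\in[0,1)$ are independent and uniform.

*Step 3: Inserting LWE samples.* In both experiments of this move, replace the digits by

$$U_{mlt}=\langle\zeta_{ml},b_t\rangle+e_{mlt}\bmod Q. \tag{10}$$

There are at most $K$ independent secrets $\zeta_{ml}$, sharing $K\le n^2$ vectors $b_t$. Replace the digit vectors one at a time. A circuit given an LWE challenge can generate the other digit vectors, assemble the data by (9) and (1), and evaluate $F$. The vector $x$ and, by averaging, the masks can be built into this circuit. The replacement therefore changes $\mathbb EF$ by $K^{-\omega(1)}$. Choosing the worst move for each $K$ shows that this bound is uniform over the moves.

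Finite precision causes no difficulty. Each input of $F$ has a density bounded by $\exp(K^{O(1)})$, and has polynomial magnitude except with exponentially small probability. Computing with polynomially many extra digits gives all the digits read by $F$, except with exponentially small probability.

*Step 4: The leading digits reveal little about the mask.* Let $\Omega$ collect the variables $k_{mt},b_t,\zeta_{ml},e_{mlt}$ and the remainders of the rows $m\ne m^*$. Let $\Lambda(v)$ be the list of all integers

$$\sum_tk_{mt}v_t\quad\text{and}\quad\sum_tU_{mlt}v_t.$$

We count the values of $\Lambda$ for fixed $\Omega$. Each sum of the first kind has at most $3K^2/\gamma\le(KN)^9$ values.

The vector $\sum_tv_tb_t\bmod Q$ has at most $Q^n$ values. Once it is fixed, (10) leaves at most $2Kn+1$ residues modulo $Q$ for each sum of the second kind. Such a sum lies in $[0,K(Q-1)]$, so it has at most $K(2Kn+1)\le K^4$ values. By (8), the number of values of $\Lambda$ is at most

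$$Q^n(KN)^{9M}K^{4M(J+1)}\le e^{\alpha K/2}.$$

Let $\mu$ be the conditional law of $v$ given $(\Omega,\Lambda)$. Since $v$ is independent of $\Omega$,

$$\mathbb E\max_{v}\mu(v)=\mathbb E_\Omega\sum_\lambda\max_{v:\Lambda(v)=\lambda}\Pr(v)\le e^{-\alpha K/2}. \tag{11}$$

In a row $m\ne m^*$, the remainders contribute at most $\gamma KQ^{-J-1}\le\gamma K\sigma$ to the measurement. Its Gaussian noise has level at least $\sigma$. Deleting these contributions from the measurements, while keeping the matrix, costs at most $K^2\gamma$ in TV in each experiment.

Write $R=(R_{m^*t})_{t\in S}$. After the deletion, both data sets are the same randomized function of

$$(\Omega,\ \Lambda,\ R,\ R^\top v+\nu w),\qquad w\sim\mathcal N(0,1).$$

One experiment has $\nu=\gamma$, and the other has some $\nu\in[\gamma/Q,\gamma]$. The uniform vector $R$ is independent of $(\Omega,v)$.

*Step 5: The remaining uncertainty hides the change.* Let $f_\nu$ be the density of $R^\top v+\nu w$ given $(\Omega,\Lambda,R)$. Let $v,v'$ be independent draws from $\mu$. By Plancherel's identity,

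$$2\pi\,\mathbb E\|f_\nu-f_\gamma\|_2^2=\int\mathbb E\big[e^{\mathrm i\theta R^\top(v-v')}\big]\big(e^{-\nu^2\theta^2/2}-e^{-\gamma^2\theta^2/2}\big)^2d\theta.$$

If $v$ and $v'$ differ in at least two places, the expectation over $R$ has magnitude at most $4/\theta^2$. The squared factor is at most $\min\{1,\gamma^2\theta^2\}$. These pairs contribute at most $16\gamma$.

By (11), the other pairs have probability at most $(K+1)e^{-\alpha K/2}$. For them we bound the squared factor by $e^{-\nu^2\theta^2}$, whose integral is at most $\sqrt\pi Q/\gamma$. Since $Q=e^{o(K)}$, they contribute at most $\gamma$ for large $K$.

Thus $\mathbb E\|f_\nu-f_\gamma\|_2^2\le3\gamma$. Each density has mass at most $\gamma^2$ outside $[-1,K+1]$. Cauchy–Schwarz on that interval bounds the expected TV distance by $2\sqrt{K\gamma}$.

Adding the costs of Step 1 and all the moves gives

$$|\mathbb E_\sigma F-\mathbb E_\tau F|\le4K^2N\gamma+KN\big(2\sqrt{K\gamma}+2K^2\gamma+K^{-\omega(1)}\big)=O\big((KN)^{-3/2}\big).\qquad\square$$

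### D. Proof of Theorem 4

We first analyze one sensor at noise level $\tau$, using only Assumptions 1 and 2. The arguments apply to every sequence of vectors $x$, so their error terms are uniform in $x$.

In Lemmas 1 and 2, $x$ has either $K$ or $K-1$ nonzero entries, with magnitudes in $[1,B]$. As in (3), put

$$u=(v-q\mathbf 1)\odot x,\qquad s^2=pq\|x\|^2,\qquad r=Au+\tau w.$$

Let $A'$ and $r'$ consist of the first $m=M-1$ rows of $A$ and $r$. Let $u'$ be a conditionally independent copy of $u$ given $(A',r')$, and define

$$d^2=\frac{\|u-u'\|^2+2\tau^2}{s^2}.$$

Let $\mathcal G_\epsilon$ be the event that $\|u\|^2-s^2$, $\|u'\|^2-s^2$ and $\langle u,u'\rangle$ all have magnitude at most $\epsilon s^2$.

**Lemma 1.** *For fixed $\epsilon\in(0,1/4]$, $\Pr(\mathcal G_\epsilon^c)\le e^{-\Omega(K)}$. Consequently, $\mathbb Ed^{-k}\to2^{-k/2}$ for every fixed $k\ge1$.*

*Proof.* Use the subscript $0$ for two independent draws from the prior law of $u$. Each of the three quantities in $\mathcal G_\epsilon$ is then a centered sum of independent terms, with ranges of length at most $B^2$. Hoeffding's inequality gives

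$$\Pr\nolimits_0(\mathcal G_\epsilon^c)\le6e^{-2\kappa\epsilon^2(K-1)}\le7e^{-2\kappa\epsilon^2K}.$$

This proves the first claim if $m=0$, so suppose $m\ge1$. On $\mathcal G_{1/4}$ we have $d\ge1$. Everywhere, Assumption 2 gives $d^{-m}\le(s/\tau)^M\le(KN)^{13M}\le e^{\kappa K/16}$. Hence

$$\mathbb E_0[\mathbf 1_{\mathcal G_\epsilon^c}d^{-m}]\le7e^{-2\kappa\epsilon^2K}+7e^{-\kappa K/16}\le14e^{-\kappa\epsilon^2K}. \tag{12}$$

Given $u$, the entries of $r'$ are independent centered Gaussians with variance at most $2B^2K$. Thus $\|r'\|^2\le8B^2K^2$, except with probability at most $2^{m/2}e^{-K}\le e^{-K/2}$. Since $m=o(K)$, this ball has volume

$$V\le(16\pi eB^2K^2/m)^{m/2}=(2\pi s^2)^{m/2}e^{o(K)}.$$

Let $f$ be the density of $r'$ given $A'$, and put $\eta=\kappa\epsilon^2/2$. The probability that $r'$ lies in the ball and $f(r')<e^{-\eta K}/V$ is at most $e^{-\eta K}$.

Let $\varphi$ be the $\mathcal N(0,\tau^2I_m)$ density. Given $A'$, the joint density of $(u,u',r')$ is

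$$\Pr\nolimits_0(u,u')\,\frac{\varphi(r'-A'u)\,\varphi(r'-A'u')}{f(r')}.$$

Outside the two exceptional events, $1/f(r')\le Ve^{\eta K}$. For fixed $u,u'$, Gaussian convolution gives

$$\mathbb E_{A'}\int\varphi(r'-A'u)\varphi(r'-A'u')\,dr'=(2\pi s^2d^2)^{-m/2}.$$

Together with (12), this yields

$$\Pr(\mathcal G_\epsilon^c)\le e^{-K/2}+e^{-\eta K}+14e^{\eta K+o(K)-\kappa\epsilon^2K}=e^{-\Omega(K)}.$$

Finally, $|d^2-2|\le4\epsilon+o(1)$ on $\mathcal G_\epsilon$, while $d^{-k}\le(s/\tau)^k=K^{O(1)}$ everywhere. Letting $\epsilon\downarrow0$ proves the second claim. □

The next lemma shows that the blockage has the Fisher information of Gaussian noise, even though $A$ is known and $\tau$ is very small.

**Lemma 2.** *Let $f_A$ be the density of $r$ given $A$, and let $\psi=\nabla\log f_A(r)$. Then*

$$\mathbb E\|\psi\|^2=(1+o(1))M/s^2,\qquad \mathbb E\|\psi+r/s^2\|^2=o(M/s^2).$$

*Proof.* By symmetry it suffices to treat the last coordinate. Let $a^\top$ be the last row of $A$. Let $g$ be the density of $X=(a^\top u+\tau w_M)/s$ given $(A',r',a)$. Factoring $f_A$ into the density of $r'$ and this conditional density gives

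$$s^2\,\mathbb E\psi_M^2=\mathbb E\int\frac{(g')^2}g. \tag{13}$$

Put $X'=(a^\top u'+\tau w_M')/s$, with fresh Gaussian noise $w_M'$. Given $(u,u')$, the pair $(X,X')$ is centered Gaussian with bounded variances, and $X-X'$ has variance $d^2$. The conditional variance $\omega^2$ of $X$ tends to one in probability.

Let $\hat g$ be the characteristic function of $g$, and $\phi$ the standard Gaussian density. Then $\mathbb E|\hat g(\theta)|^2=\mathbb Ee^{-\theta^2d^2/2}$. By Plancherel's identity and Lemma 1, for $k=0,1,2$,

$$\mathbb E\|g^{(k)}-\phi^{(k)}\|_2^2=\frac1{2\pi}\int\theta^{2k}\,\mathbb E\big[e^{-\theta^2d^2/2}-2e^{-\theta^2(1+\omega^2)/2}+e^{-\theta^2}\big]d\theta\to0. \tag{14}$$

We also need a weighted bound. We have $\mathbb E|\hat g'(\theta)|^2=\mathbb E[XX'e^{\mathrm i\theta(X-X')}]$. Given $(u,u')$, this Gaussian expectation equals

$$\big(\operatorname{Cov}(X,X')-\theta^2\operatorname{Cov}(X,X-X')\operatorname{Cov}(X',X-X')\big)e^{-\theta^2d^2/2}.$$

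Its magnitude is $O(1+\theta^2d^2)e^{-\theta^2d^2/2}$. Therefore

$$\mathbb E\int\xi^2g''(\xi)^2d\xi=\frac1{2\pi}\mathbb E\int|(\theta^2\hat g)'|^2d\theta=O(\mathbb E[d^{-3}+d^{-5}])=O(1). \tag{15}$$

It remains to control the denominator in (13). Put $W(\xi)=1+\xi^2$ and $H=\int W(g')^4/g^2$. The density $g$ is a finite Gaussian mixture with a common variance, so $g'/g$ grows at most linearly. Thus $H$ is finite, and integration by parts has no boundary terms:

$$H=-\int W(g')^3\Big(\frac1g\Big)'=\int\frac{3W(g')^2g''+2\xi(g')^3}g\le\sqrt H\,\big(3\|\sqrt Wg''\|_2+2\|g'\|_2\big).$$

By (14) and (15), $\mathbb EH=O(1)$.

Consider the finite measure $\Pr\otimes\,d\xi/W$. By (14) and the positivity of $\phi$, the function $W(g')^2/g$ converges in measure to $W(\phi')^2/\phi$. Its squared $L^2$ norm is $\mathbb EH$, so it is uniformly integrable. Hence (13) tends to $\int(\phi')^2/\phi=1$.

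The second assertion follows by expanding the square, since $\mathbb E[\psi_Mr_M]=-1$ and $\mathbb Er_M^2=s^2+\tau^2$. □

**Lemma 3.** *Let $x\in\mathcal X_B$, $t\in S$ and $y=A(v\odot x)+\tau w$. Then:*

a) *The differential entropy satisfies $\mathsf h(y\mid A)\ge\frac M2\log(2\pi es^2)-o(M)$.*

b) *The posterior probability $\hat q_t=\Pr(v_t=1\mid A,y)$ satisfies $\mathbb E|\hat q_t-q|\to0$.*

c) *The Fisher information of $(A,y)$ about $x_t$ is $I_t(x)=(1+o(1))\,qM/(p\|x\|^2)$.*

*Proof.* a) Given $A$, the vector $y$ is a translate of $r$. The entropy–Fisher information inequality [23] states that a smooth density $f$ on $\mathbb R^M$ with finite variance satisfies

$$\mathsf h(f)\ge\frac M2\log\frac{2\pi eM}{\int\|\nabla f\|^2/f}.$$

Apply it to $f_A$, and use Jensen's inequality and Lemma 2.

b) Let $a_t$ be column $t$ of $A$, and let $f$ be the density of $\bar y=y-v_tx_ta_t$ given $A$. This density depends on neither $a_t$ nor $x_t$. Put $Z=a_t^\top\nabla\log f(\bar y)$.

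Apply Lemma 2 with entry $t$ deleted, and denote its residual and scale by $\bar r$ and $\bar s=(1+o(1))s$. Put $Z_0=-a_t^\top\bar r/\bar s^2$. Since $a_t$ is independent of this residual and its score,

$$\mathbb EZ^2=(1+o(1))\frac M{s^2},\qquad \mathbb E(Z-Z_0)^2=o\Big(\frac M{s^2}\Big),\qquad \mathbb EZ_0^4=O\Big(\frac{M^2}{s^4}\Big). \tag{16}$$

The density of $y$ given $A$ is $pf(y)+qf(y-x_ta_t)$. Since $M=o(s^2)$,

$$\mathbb E|\hat q_t-q|=pq\,\mathbb E\|f(\cdot-x_ta_t)-f\|_1\le B\,\mathbb E|Z|\to0.$$

c) Differentiating the same density gives

$$I_t(x)=\mathbb E\int\frac{q^2\big(a_t^\top\nabla f(y-x_ta_t)\big)^2}{pf(y)+qf(y-x_ta_t)}\,dy=\mathbb E[v_t\hat q_tZ^2].$$

The variable $v_t$ is independent of $Z$. By (16) and part b),

$$|I_t(x)-q^2\mathbb EZ^2|\le2\,\mathbb E(Z-Z_0)^2+2\sqrt{\mathbb E|\hat q_t-q|\;\mathbb EZ_0^4}=o(M/s^2).$$

Substituting $s^2=pq\|x\|^2$ completes the proof. □

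We now prove the three bounds of Theorem 4 for arbitrary estimators at noise level $\tau$, and then transfer them to level $\sigma$.

*Part a).* Each measurement has variance $qK+\tau^2$, so $\mathsf h(y_i\mid A_i)\le\frac M2\log(2\pi e(qK+\tau^2))$. Lemma 3a) bounds $\mathsf h(y_i\mid A_i,x)$ from below, with $s^2=pqK$. The sensors are independent given $x$, and hence

$$I(S;\hat S)\le\sum_iI(x;y_i\mid A_i)\le\frac{MN}2\big(\log(1/p)+o(1)\big).$$

Put $\lambda=\log(T/K)$. If $S$ were independent of $\hat S$, then for each value of $\hat S$ we would have

$$\mathbb Ee^{\lambda|\hat S\cap S|}\le\sum_{E\subseteq\hat S}e^{\lambda|E|}\Pr(E\subseteq S)\le2^K.$$

The variational formula for relative entropy gives $\lambda\,\mathbb E|\hat S\cap S|\le I(S;\hat S)+K\log2$ under the actual joint law. Since $\lambda\to\infty$, part a) follows.

*Part b).* Fix $S$ and $\delta\in(0,B-1)$. Draw the nonzero entries independently from the squared-sine density on $[B-\delta,B]$. It vanishes at the endpoints and has Fisher information $4\pi^2/\delta^2$.

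For such a prior and a smooth likelihood, the van Trees inequality [24] bounds the Bayes mean square error below by the reciprocal of the sum of the prior information and the average data information. Apply it to each $x_t$, conditionally on the other entries. Lemma 3c) gives

$$\mathbb E\|\hat x_S-x_S\|^2\ge K\Big[(1+o(1))\frac{qMN}{p(B-\delta)^2K}+\frac{4\pi^2}{\delta^2}\Big]^{-1}.$$

Use $MN/K\to\infty$, and then let $\delta\downarrow0$.

*Part c).* Given $x$, the other sensors are independent of $(A_i,y_i,v_i)$. By Lemma 3b), the minimum mean square error for $z_{it}$ is $x_t^2\,\mathbb E[\hat q_t(1-\hat q_t)]=(pq-o(1))x_t^2$. Sum over $t\in S$.

*Transfer to level $\sigma$.* If $\sigma>\tau$, an estimator at level $\tau$ can add noise to simulate level $\sigma$. All three bounds follow.

Suppose that $\sigma\le\tau$. A Bernoulli mask on $S$, even conditioned on one entry, takes each value with probability at most $\max\{p,q\}^{K-1}\le e^{-\kappa K}$. Theorem 3 therefore applies with $\alpha=\kappa$. Its bound holds uniformly over $x$, as one sees by taking the worst $x$ for each $K$. We may thus average it over the priors used above.

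Clip all estimates to $[-B,B]$, and use the following tests.

- For a), take $F=|\hat S\cap S|/K$. Its expectation changes by $o(1)$.
- For b), take $F=\|\hat x_S-x_S\|^2/(4B^2K)$. The risk changes by at most $4B^2/N=o(K^2/(MN))$.
- For c), condition on each value of $v_{it}$ and take $F=(\hat z_{it}-z_{it})^2/(4B^2)$. The error in each coordinate changes by $o(1)$, uniformly in $t$.

Each test is efficiently computable to exponential accuracy once $x$ and the conditioned bit are built in. All three lower bounds therefore hold for efficient estimators at level $\sigma$. □
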